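# Experiment-as-Market with Exact Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

Narita's Experiment-as-Market allocates treatment probabilities through an artificial market. Truthful reporting in that market is only approximately optimal, and only on average over i.i.d. reports of the other subjects. I make the guarantee exact. Fix the number of treatments, and let capacities net of the randomization floor grow in proportion to the sample size $n$. Suppose that preferences and predicted effects lie in finite sets in general position. For all large $n$, I construct a lottery over assignment probabilities with three properties at every profile. Every realization is Pareto efficient, truthful reporting is a dominant strategy in expectation, and each subject receives her market demand with probability tending to one. A version without the lottery is efficient at every profile and exactly Bayesian incentive compatible for every i.i.d. distribution.

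With unrestricted preferences and bounded predicted effects, a simpler lottery is always efficient. Both the gain from misreporting and the probability of missing one's demand are $O(n^{-1/2})$. This joint rate is optimal already for three treatments. With a positive floor, all these designs unbiasedly estimate every parameter that a standard trial can.

**Keywords:** Randomized Trial, Market Design, Pseudo-Market, Strategy-Proofness, Pareto Efficiency

## 1 Introduction

A randomized controlled trial (RCT) measures a treatment effect, but it also decides who is treated. Narita (2019, 2021) addresses the second role with a design called Experiment-as-Market (EXAM). Subjects report their willingness to pay (WTP) and receive equal artificial budgets. They buy assignment probabilities at prices that are discounted for those predicted to benefit. Propositions 2–4 of Narita (2019) state that EXAM is Pareto efficient, asymptotically incentive compatible, and as informative as an RCT for a class of simple estimators.

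The incentive guarantee is the weakest of the three. It assumes finitely many types and averages over opponents drawn from a fixed full-support distribution. Even then, it says only that the gain from lying tends to zero.

This paper eliminates the gain without giving up efficiency. I maintain that the number of treatments is fixed and that capacities net of the floor are proportional to $n$. My main result (Propositions 1 and 3) keeps the finite type space and adds a general position condition, which excludes ties and collinearities. For large $n$, it gives a design that is exactly strategy-proof, is Pareto efficient in every realization, and gives each subject her EXAM demand with probability tending to one. The design needs no knowledge of the population.

The design draws its assignment probabilities by lottery, and their average over that lottery need not be efficient. Corollary 1 removes the lottery. The resulting design has Narita's welfare property at every profile, and his incentive inequality holds with zero error, for all i.i.d. distributions at once. Both designs give up exact envy-freeness.

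I also drop finiteness and general position, assuming only bounded predicted effects. An always efficient design then has manipulation gains and envy probabilities of order $n^{-1/2}$ at every profile (Proposition 2). With three treatments, no always efficient design improves both orders (Proposition 4).

The main difficulty is that a subject can be made to strictly prefer the truth only if she risks losing something. Efficiency forbids withholding a treatment unless other subjects use it up, and whether they can do so depends on reports that may be false. I break this circle by eliciting preferences in layers. Each layer uses what the previous layers elicited to exhaust one more treatment efficiently.

Section 2 explains why the market has to be modified. Section 3 defines the designs, Section 4 gives the welfare and incentive results, and Section 5 treats estimation. Section 6 concludes. Proofs are in Appendix A.2.

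### 1.1 Comparison with Existing Designs

**Efficient Designs with Approximate Incentives.** EXAM extends the pseudo-market of Hylland and Zeckhauser (1979). Its large-market incentives rest on i.i.d. beliefs in Azevedo and Budish (2019) and on regularity in He et al. (2018). The closest recent work is Echenique, Erlanson and Vakarova (2026), who allow combinatorial demands and assume finitely many types. Their mechanism is efficient at every profile. Envy and manipulation gains vanish at profiles near a reference economy that the designer must know. My incentive guarantee on finite domains is exact and holds at all profiles.

**Truthful Designs with Approximate Efficiency.** Kovalenkov (2002) and Hashimoto (2018) approximate market outcomes by exactly truthful mechanisms, whose efficiency is asymptotic. Here efficiency is exact as well.

**Ordinal Designs.** Kojima and Manea (2010) show that the probabilistic serial mechanism becomes exactly truthful for a given strict utility function when capacities are large. Nguyen (2026) finds the sharp threshold. That mechanism uses only rankings, so it does not respond to intensities of preference. Proposition 3 is a counterpart for the cardinal market.

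**Borrowed Techniques.** Obtaining approximate truthfulness from insensitive random outcomes is due to McSherry and Talwar (2007). Hsu et al. (2016) apply the idea to prices, and Nguyen, Teytelboym and Vardi (2025) use a random grid for ordinal markets. Nissim, Smorodinsky and Tennenholtz (2012) obtain exact truthfulness by mixing in a strictly truthful mechanism that need not be efficient. Layered small-probability incentives go back to Abreu and Matsushima (1992). What I add is a way to supply strict incentives using only efficient allocations. My lower bound builds on the discontinuity of fair and efficient division of bads found by Bogomolnaia et al. (2019).

## 2 Why Modify the Market?

On the unrestricted domain, Zhou (1990) rules out the combination of strategy-proofness, ex ante efficiency and equal treatment of equals. A large sample does not by itself remove the conflict. By Proposition 4, any rule that always selects an EXAM equilibrium leaves gains from manipulation bounded away from zero on that domain.

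Efficiency and truthfulness alone are easy to obtain. In *serial dictatorship*, subjects choose their best remaining bundles in a fixed order. But it treats identical subjects very differently and ignores predicted effects. The problem is to obtain both properties while almost everyone still gets what she would buy in the market.

## 3 Experiment-as-Market with Exact Incentives

### 3.1 Framework

There are $n$ subjects and a set of arms $T=\{0,1,\dots,m\}$, where $0$ is the control. Subject $i$ has WTP $w_i\in\mathbb R^T$, which she reports, and predicted effects $e_i\in\mathbb R^T$, which the experimenter knows. Both are zero for the control. Treatment $t\ge1$ has integer capacity $c_t$, and $c_0=n-\sum_{t\ge1}c_t$.

Assignment probabilities must respect a floor $\epsilon$ with $0\le\epsilon<\min_{t\in T}c_t/n$. I build the floor into the choice set, whereas Narita (2019) imposes it afterwards by mixing with an RCT. Write
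$$p_{it}=\epsilon+(1-(m+1)\epsilon)x_{it},\qquad k_t=\frac{c_t-n\epsilon}{1-(m+1)\epsilon}.$$
A *bundle* $x_i$ is a point of the simplex $\Delta$ on $T$. An allocation is *feasible* if $\sum_ix_{it}\le k_t$ for all $t\ge1$. It is *Pareto efficient* if no feasible allocation weakly raises every $w_i\cdot x_i$ and every $e_i\cdot x_i$, with one strict increase. This is the property in Narita's Proposition 2.

A price vector $\beta\ge0$ has $\beta_0=0$. Given a discount parameter $a>0$, subject $i$ pays $(\beta-ae_i)\cdot x$ for bundle $x$ out of a budget of one. Her *demand* $D_i(\beta)$ consists of the cheapest among her WTP-maximizing affordable bundles.

**Maintained assumption.** The numbers $m$, $\kappa>0$ and $A$ are fixed, $k_t\ge\kappa n$ for all $t\ge1$, and $a|e_{it}|\le A$ for all $i,t$.

Narita does not require proportional capacities. For the exact results I also use the following condition.

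**Assumption F.** WTP vectors, true and reported, lie in a fixed finite set $W$, and predicted effects lie in a fixed finite set $E$. Each $(w,e)\in W\times E$ is in *general position*: the numbers $w_t$ are distinct, and no three points $(e_t,w_t)$ lie on a non-vertical line.

When predicted effects are all zero, general position just means strict preferences.

A *design* maps reports, predicted effects and a lottery to a feasible allocation, and may post prices. The lottery is drawn after the reports are submitted. I measure a subject's gains and losses in units of her range $\max_tw_{it}-\min_tw_{it}$. A design is

- *always efficient* if its allocation is Pareto efficient for every reported profile and every outcome of the lottery;
- *$\delta$-strategy-proof* if, at every profile, no misreport raises a subject's expected WTP by more than $\delta$, and *strategy-proof* if $\delta=0$;
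- *$\eta$-competitive* if, at every profile and for every $i$, with probability at least $1-\eta$ it posts prices $\beta$, fills every positively priced treatment to capacity, and gives $i$ a bundle in $D_i(\beta)$.

Subject $i$ *envies* $j$ if $w_i\cdot x_j>w_i\cdot x_i$. In an $\eta$-competitive design with $e_i=e_j$, this has probability at most $2\eta$. An EXAM equilibrium corresponds to $\eta=0$.

### 3.2 Experimental Designs

The first design deliberately oversells and then rations a few subjects. Fix a slack $K\in[1,\sqrt n]$ and put
$$B=\frac{1+A}{\kappa},\qquad \eta_K=\frac{2K+5m}{\kappa n},\qquad \delta_K=2\eta_K+\frac{28m^2B}{K}.$$

Given demands at $\beta$ with totals $X_t$, the error of treatment $t$ is $|X_t-k_t-K|$ if $\beta_t>0$, and $\max\{X_t-k_t-K,0\}$ if $\beta_t=0$. Let $f(\beta)$ be the minimum, over choices of demands, of the largest error. A bundle is *supported* for $i$ at $\beta$ if it maximizes $(\lambda w_i+\mu e_i-\beta)\cdot x$ over $\Delta$ for some $\lambda,\mu>0$. Unspecified choices below are made by fixed measurable rules.

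**Definition 1** (Rationed EXAM, or R-EXAM).

1. *Prices.* Start from the box $[0,B]^m$. In round $\ell=0,1,\dots$, halve the box along each coordinate in turn. At each halving draw $u$ uniformly from $[0,2^{-\ell/2}K/(4m)]$. Keep the lower closed half if the minimum of $f$ on it exceeds the minimum on the current box by at most $u$. Otherwise keep the upper closed half. Post the limit point $\beta$ and assign demands that attain $f(\beta)$.
2. *Rationing.* Draw a set $H$ that contains each subject with probability at most $\eta_K$. Change only the bundles in $H$, as in Lemma 3, so that the allocation is feasible and every positively priced treatment is full. Each subject now either holds a supported bundle or is *released* and holds only arms of price zero.
3. *Leftovers.* Consider the feasible allocations that give each unreleased subject at least her current WTP and predicted effect. In index order, each released subject narrows this set by maximizing first her WTP and then her predicted effect. Output a remaining allocation.

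The second design uses Assumption F. For $S\subseteq T$, subject $i$'s *frontier* $\Phi_i(S)$ is the set of arms that maximize $w_{it}+\mu e_{it}$ over $S$ for some $\mu>0$.

A *chain* is a sequence $(t_1,\dots,t_r)$ of distinct treatments, with $0\le r\le m$. Write $S_j=T\setminus\{t_1,\dots,t_j\}$. The chain *orders* $\beta$ if $\beta_{t_1}\ge\dots\ge\beta_{t_r}$ and all other prices are zero. It is *certified* if there are disjoint groups of subjects $G_1,\dots,G_r$ such that
$$|G_j|\ge k_{t_j}+q\quad\text{and}\quad t_j\in\Phi_i(S_{j-1})\text{ for all }i\in G_j.$$
Prefixes of certified chains are certified, and so is the empty chain. Appendix A.1 specifies the integer $q$, a small number $\rho$, and the test used below.

**Definition 2** (Truthful EXAM, or T-EXAM). For each $r=0,\dots,m$, run level $r$ with probability $\rho^{r+1}$. With the remaining probability, run the market.

*Market.* Release a uniformly random set $Q_0$ of $\lceil4q/\kappa\rceil$ subjects and give them the control for now. Compute $f$ from the other subjects, with $K=\sqrt n$. Reset $f(\beta)$ to $+\infty$ wherever no certified chain orders $\beta$. If the resulting minimum is zero, run R-EXAM with this function. Otherwise run serial dictatorship.

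*Level $r$.* Draw a chain of length $r$ uniformly. If it is not certified, run serial dictatorship. Otherwise choose certifying groups, using only the frontiers on $S_0,\dots,S_{r-1}$, and proceed as follows.

1. Test a uniformly random set $Q$ of $q$ subjects. The test gives subject $i$ a class $j\in\{0,\dots,r\}$ and an arm in $\Phi_i(S_j)$, which she receives.
2. For $j=1,\dots,r$, call the members of $G_j\setminus Q$ in random order and give them $t_j$ until it is full. The last one called may get only a fraction. She completes her bundle with the lowest-numbered arm $s$ such that, for some $\mu>0$, $w_i+\mu e_i$ is uniquely maximized by $t_j$ on $S_{j-1}$ and by $s$ on $S_j$.
3. Serve everyone else by serial dictatorship.

## 4 Welfare and Incentive

### 4.1 Welfare

**Proposition 1** (Existence and Welfare). *For all sufficiently large $n$:*

*(i) R-EXAM is well defined, always efficient and $\eta_K$-competitive.*

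*(ii) Under Assumption F, T-EXAM is well defined, always efficient and $O(n^{-1/(2m+4)})$-competitive.*

Overselling is what keeps efficiency exact. Unsold capacity at a positive price may have no suitable taker. Excess demand can always be removed by giving a few subjects lower welfare weights.

### 4.2 Incentive

I begin with unrestricted WTP.

**Proposition 2** (Approximate Incentive). *For all sufficiently large $n$, R-EXAM is $\delta_K$-strategy-proof when WTP ranges over all real vectors. With $K=\sqrt n$, both $\delta_K$ and $\eta_K$ are $O(n^{-1/2})$.*

Averaging over the other subjects gives the inequality in Narita's Proposition 3, with a rate that is uniform over all distributions. The main result removes the error.

**Proposition 3** (Exact Incentive). *Under Assumption F, there is $n_0$ such that T-EXAM is strategy-proof for all $n\ge n_0$. The threshold depends only on $m,\kappa,A,W,E$.*

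For intuition, call a detail of a report relevant if it matters for some certified chain. A lie about irrelevant details cannot help. Any other lie is first detected at some level $r$, where it causes a strict loss. That loss exceeds whatever the lie can gain at the rarer higher levels and in the market.

The lottery can be replaced by the randomness already present in the reports.

**Corollary 1.** *Under Assumption F, for all sufficiently large $n$ there is a deterministic map from reports and predicted effects to assignment probabilities with the following properties. Neither the map nor the threshold on $n$ depends on the distribution $F$.*

*(i) It is Pareto efficient at every profile.*

*(ii) For every $F$ on $W\times E$, truthful reporting maximizes each subject's expected WTP when the others are drawn i.i.d. from $F$ and report truthfully.*

*(iii) If types are i.i.d. from a fixed $F$ that is not a point mass, the expected share of subjects who receive their demands, at posted prices at which all positively priced treatments are full, tends to one.*

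This map treats subjects asymmetrically, since $\lceil\sqrt n\rceil$ designated subjects get their favorite bundles.

On the unrestricted domain, the tradeoff in Proposition 2 is the best possible.

**Proposition 4** (Optimal Rate). *Let $m=3$, let all predicted effects be zero, and fix $\epsilon<1/4$. There are $c,\kappa>0$ and, for every large $n$, capacities with $k_t\ge\kappa n$ for which the following holds. Suppose a design for unrestricted WTP is always efficient and $\delta$-strategy-proof. Suppose that at every profile, any given subject envies any given other with probability at most $\eta\le cn^{-1/2}$. Then*
$$\delta\ge\frac{c}{1+\eta n}.$$

Thus $\max\{\delta,\eta\}$ is at least of order $n^{-1/2}$. R-EXAM has $\eta=O(K/n)$ and $\delta=O(1/K)$, so it matches the bound for envy probabilities of every order from $1/n$ to $n^{-1/2}$.

## 5 Information

Fix potential outcomes $Y_i(t)$. The benchmark RCT draws uniformly among assignments that put exactly $c_t$ subjects in each arm $t$. The next result applies to all the designs above. It uses standard importance weighting and needs no restriction to simple estimators.

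**Proposition 5** (Unbiased Estimability). *Let $\epsilon>0$. From any feasible probabilities $(p_{it})$, an assignment with these marginals can be drawn so that no capacity is ever exceeded and:*

*(i) every parameter with an unbiased estimator under the RCT has an unbiased estimator;*

*(ii) for outcomes in $[0,1]$, the inverse probability weighted estimator of each average treatment effect is unbiased, with variance at most $12/(n\epsilon)$.*

## 6 Takeaway and Future Directions

In large experiments with finitely many types in general position, an experimenter can have exact truthfulness and exact efficiency in each realization, while almost all subjects get their market demands. I do not know whether the same is possible with ties or with a continuum of WTP values. I have not optimized the rate in Proposition 1(ii), and $n_0$ may be very large. Practical algorithms, and arms whose capacity is small relative to $n$, also remain open.

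## A Appendix

### A.1 Methodological Details

**Signals.** Fix a chain of length $r$ and a subject's predicted effects $e$. The *signal* of a report $w$ has two parts. The first is the list $\Phi(S_0),\dots,\Phi(S_r)$. The second is the restriction of $w$ to $U=\bigcup_j\Phi(S_j)$, up to positive affine transformations.

**The test.** An *option* is a pair $(j,z)$ with $0\le j\le r$ and $z\in\{e_t:t\in S_j\}$. It yields the bundle on $S_j$ that maximizes reported WTP subject to $e\cdot x\ge z$. This bundle is unique by Lemma 5.

Draw options $o_1,o_2,o_3$ and a number $u\in[0,1]$ independently and uniformly. Compare $o_2$ with the lottery that gives $o_1$ with probability $u$ and $o_3$ otherwise. Select the one with higher reported WTP, breaking ties for $o_2$. Finally draw an arm from the resulting option's bundle. The subject's class is that option's $j$.

**Parameters.** Let $\sigma>0$ be the constant of Lemma 6, and let $\delta_*$ be $\delta_K$ at $K=\sqrt n$. Put
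$$\rho=(4\delta_*)^{1/(m+2)},\qquad q=\lceil4\,m!\,\rho n/\sigma\rceil.$$
Then $\rho$ and $q/n$ are of order $n^{-1/(2m+4)}$. I take $n$ large enough that $\eta_K\le1$, $\rho\le1/2$, $q+m+1\le\kappa n$ and $|Q_0|<n$. The proofs of Propositions 1–3 work for any real capacities $k_t\ge\kappa n$.

### A.2 Proofs

#### Lemmas on the Market

Lemmas 1–4 also apply when $f$ is computed from a subset of subjects and the rest start out released. Let $v_i(\beta)$ be the WTP of $i$'s demand, and let $R_i$ be her range.

**Lemma 1.** *(a) $|v_i(\beta)-v_i(\beta')|\le R_i\|\beta-\beta'\|_\infty$. (b) $D_i$ has nonempty convex values and a closed graph. (c) Every demanded bundle is supported.*

*Proof.* (a) Let $d=\|\beta-\beta'\|_\infty$. A bundle affordable at $\beta'$ costs at most $1+d$ at $\beta$. Mixing it with the control in proportions $1:d$ makes it affordable. So $v_i(\beta')\le(1+d)v_i(\beta)\le v_i(\beta)+R_id$.

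(b) The values are nonempty faces of polytopes. Let $\beta^\ell\to\beta$ and $x^\ell\to x$ with $x^\ell\in D_i(\beta^\ell)$. By (a), $x$ is affordable and optimal at $\beta$. A cheaper optimal bundle $y$ would leave budget unspent, so it would maximize $w_i$ over all of $\Delta$. For large $\ell$ it would be optimal and cheaper than $x^\ell$, a contradiction.

(c) A demanded $x$ minimizes cost subject to $w_i\cdot y\ge v_i(\beta)$. By linear programming duality, it maximizes $(\lambda w_i+ae_i-\beta)\cdot y$ over $\Delta$ for some $\lambda\ge0$. If $\lambda=0$, then $x$ costs no more than the control. It leaves budget unspent and so maximizes $w_i$ over $\Delta$. Then any $\lambda>0$ works too. ∎

**Lemma 2.** *(a) The function $f$ is lower semicontinuous, has minimum zero on $[0,B]^m$, and changes by at most one when one report changes.*

*(b) For any lower semicontinuous $f:[0,B]^m\to[0,\infty]$ with minimum zero, Step 1 returns $\beta$ with $f(\beta)\le K$. It uses $f$ only through $\min\{f,K\}$.*

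*(c) If R-EXAM is run with the same draws at two profiles that differ in one report, then $\mathbb E\|\beta-\beta'\|_\infty\le28m^2B/K$.*

*Proof.* (a) Each error is lower semicontinuous in $(\beta,X)$, so $f$ is lower semicontinuous by Lemma 1(b). One subject changes each total by at most one.

Kakutani's theorem gives demands with totals $X$ at a price $\beta$ that maximizes $\sum_{t\ge1}\beta_t(X_t-k_t-K)$ over the box. If $X_t>k_t+K$, then $\beta_t=B$. But affordability gives $Bx_{it}\le\beta\cdot x_i\le1+A$, so $X_t\le\kappa n\le k_t$, a contradiction. If $X_t<k_t+K$, then $\beta_t=0$. Hence $f(\beta)=0$.

(b) Keeping the lower half raises the minimum by at most $u$. If it is rejected, the upper half contains the minimizer. The total increase is at most $(K/4)\sum_\ell2^{-\ell/2}<K$. So every comparison is with a number below $K$, and lower semicontinuity gives $f(\beta)\le K$.

(c) While the two runs share a box, the differences that they compare with $u$ are within $2$ of each other. So they first separate at a given halving of round $\ell$ with probability at most $8m2^{\ell/2}/K$. They then end at most $B2^{-\ell}$ apart. Summing gives $(8m^2B/K)\sum_\ell2^{-\ell/2}\le28m^2B/K$. ∎

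**Lemma 3.** *If $f(\beta)\le K$, Step 2 can be carried out using only $\beta$, the assigned demands, and the sets of supported bundles.*

*Proof.* Write $\eta=\eta_K$. We have $X_t\le k_t+2K$ for all treatments, and $X_t\ge k_t$ when $\beta_t>0$.

*Choosing $H$.* Consider the polytope of vectors $z$ with entries in $[0,1]$ and $\sum_iz_ix_{it}=\eta X_t$ for all $t\ge1$. It contains the constant vector $\eta$, and each vertex has at most $m$ fractional entries. Draw a random vertex whose mean is that constant vector, and let $H=\{i:z_i=1\}$. Then $\Pr(i\in H)\le\eta$ and $\sum_{i\in H}x_{it}\ge\eta X_t-m$.

*Rounding.* Consider the reallocations within $H$ that preserve totals and give each subject only arms she already holds. Move to a vertex of this polytope. At most $m$ subjects in $H$ then hold more than one arm. All bundles remain supported, by their original weights. At least $\eta X_t-2m$ members of $H$ now hold only $t$; call them its *pure holders*.

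*Removing the excess.* Process the treatments in nonincreasing order of price. Suppose $t$ currently has excess $Z>0$. Move $\lfloor Z\rfloor$ pure holders to the control and release them. Take any remaining fraction from one more pure holder, as follows.

- If $\beta_t=0$, replace the fraction with the control and release her.
- If $\beta_t>0$, replace it with the lowest-numbered arm $s$ such that $\beta_s<\beta_t$ and her bundle stays supported.

Such an $s$ exists. Let $g=\lambda w_i+\mu e_i$ support $t$, and let $\theta$ be the least number in $[0,1]$ for which $t$ maximizes $\theta g-\beta$. Since $\beta_t>\beta_0$, we have $\theta>0$. Some arm $s$ ties with $t$ at $\theta$ and beats it just below $\theta$. Then $g_s<g_t$, so $\beta_s<\beta_t$, and $\theta g$ supports every mixture of $s$ and $t$.

Fractions pass only to the control or to treatments processed later. So $\lceil Z\rceil\le2K+m$, and $Z>0$ implies $X_t>k_t-m$. The number of pure holders is then at least $\eta k_t-3m\ge2K+2m$, which suffices. Each positively priced treatment ends exactly at $k_t$. ∎

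**Lemma 4.** *Step 3 returns a Pareto efficient allocation in which all positively priced treatments are full. Each unreleased subject keeps a supported bundle with unchanged WTP, predicted effect and cost.*

*Proof.* Let $x$ be the allocation after Step 2, and let $y$ be any allocation considered in Step 3. For an unreleased $i$ with weights $\lambda,\mu$,
$$\beta\cdot(y_i-x_i)\ge\lambda w_i\cdot(y_i-x_i)+\mu e_i\cdot(y_i-x_i)\ge0.$$
The sum of $\beta\cdot x_i$ over unreleased subjects is $\sum_{t\ge1}\beta_tk_t$. This is at least the sum of $\beta\cdot y_i$ over all subjects. So all these inequalities are equalities, which gives every claim except efficiency.

A Pareto improvement on the output would also be among the allocations considered. It cannot strictly help an unreleased subject, by the equalities. It cannot strictly help a released one, by the successive maximization. ∎

#### Lemmas on Chains

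These lemmas use Assumption F.

**Lemma 5.** *(a) Each $t\in\Phi(S)$ uniquely maximizes $w+\mu e$ on $S$ for an open interval of positive $\mu$.*

*(b) Each option $(j,z)$ yields a unique bundle, which uses only arms in $\Phi(S_j)$. If $t\in\Phi(S_j)$, option $(j,e_t)$ yields $t$.*

*(c) Suppose a chain orders $\beta$. A supported bundle uses $t_j$ only if $t_j\in\Phi(S_{j-1})$, and it uses an arm off the chain only if that arm is in $\Phi(S_r)$.*

*(d) Two reports with the same signal have the same demands and supported bundles at every $\beta$ ordered by the chain. They also have the same completing arm in Step 2 of level $r$.*

*Proof.* (a) By general position, at most two arms tie at any $\mu$, and tied arms have different predicted effects. A small change in $\mu$ favors either one.

(b) Let $\mu\ge0$ be an optimal multiplier of the constraint $e\cdot x\ge z$. Every solution uses only maximizers of $w+\mu e$. If $\mu=0$, the maximizer is unique and remains so for small positive $\mu$. If $\mu>0$, there are at most two maximizers, and the binding constraint determines their shares. The last claim follows from (a).

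(c) No arm in $S_{j-1}$ has a higher price than $t_j$. So if $t_j$ maximizes $\lambda w+\mu e-\beta$, it maximizes $\lambda w+\mu e$ on $S_{j-1}$. The argument for $S_r$ is the same.

(d) For either report and any positive weights, all the maximizers concerned lie in $U$. So do the demands, by (c) and Lemma 1(c). On $U$ the reports differ by a positive affine transformation. This preserves demands and only rescales the weights. ∎

**Lemma 6.** *Truthful reporting maximizes expected WTP in the test. Reports with the same signal get the same class and arm for every draw. There is $\sigma>0$, depending only on $m,W,E$, such that a report with a false signal loses at least $\sigma$ in expectation.*

*Proof.* Truthful reporting selects the best feasible bundle in each option and the better side of the comparison. By Lemma 5(b), equal signals give equal bundles and equal comparisons.

Suppose the signals differ. First let some $t$ belong to exactly one of the two frontiers on $S_j$. With positive probability, all three options are $(j,e_t)$. One report then yields $t$ and the other a bundle without $t$. The loss is strict, by uniqueness.

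Now let the frontiers agree. Then every arm of $U$ is the bundle of some option, under both reports. If the reports rank two such arms differently, comparing these arms gives a strict loss. Otherwise they disagree on the relative position of a middle arm between a best and a worst arm. An interval of values of $u$ then gives a strict loss.

There are finitely many chains and types, so the losses have a positive lower bound. ∎

Let $N_\theta$ and $d_\theta$ count the subjects of reported type $\theta\in\Theta=W\times E$ in the sample and in $Q_0$. Let $d=|Q_0|$. Call $Q_0$ *representative* if $d_\theta\ge dN_\theta/n-q/|\Theta|$ for all $\theta$. By Hoeffding's inequality for sampling without replacement, this fails with probability $e^{-\Omega(q)}$.

**Lemma 7.** *If $Q_0$ is representative, the reset in the market branch changes no value $f(\beta)\le K$.*

*Proof.* Let $f(\beta)\le K$. List the positively priced treatments in nonincreasing order of price, and take demands outside $Q_0$ with $X_t\ge k_t$ along this chain. Let $\bar x_\theta$ be the average demand of type $\theta$ outside $Q_0$, or zero if there is no such subject. Give $\bar x_\theta$ to every subject of type $\theta$. For $t$ on the chain, the total is
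$$X_t+\sum_\theta d_\theta\bar x_{\theta t}\ge k_t+\frac dn\,k_t-q\ge k_t+3q.$$
By Lemma 5(c), this fractional assignment gives $t_j$ only to subjects with $t_j\in\Phi_i(S_{j-1})$. Integrality of bipartite flows gives disjoint groups of sizes $\lceil k_{t_j}+q\rceil$. So the chain is certified. ∎

#### Proof of Proposition 1

Part (i) follows from Lemmas 1–4, since a subject outside $H$ ends with a bundle in $D_i(\beta)$.

For (ii), the prices ordered by certified chains form a closed set. So the reset function is lower semicontinuous, and Lemmas 2(b), 3 and 4 apply whenever the market branch runs R-EXAM.

Consider a certified chain at level $r$. Before the members of $G_j$ are called, at most $q+m$ units of any arm in $S_{j-1}$ have been used. Also $|G_j\setminus Q|\ge k_{t_j}$. So $t_j$ can be filled exactly and no capacity is exceeded. The completing arm exists by Lemma 5(a).

Order the subjects as follows: tested subjects of class $0$, those called from $G_1$, tested subjects of class $1$, those called from $G_2$, and so on, with the serial dictators last. Each subject holds the unique maximizer of some $w_i+\mu_ie_i$, with $\mu_i\ge0$, among the bundles left by her predecessors. By induction along the order, an allocation that is weakly better for everyone must coincide with this one. The same argument covers plain serial dictatorship. So T-EXAM is always efficient.

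By Lemma 7, subject $i$ receives her demand unless a level is run, $Q_0$ is not representative, or $i\in Q_0\cup H$. These events have total probability $O(\rho)$. ∎

#### Proof of Proposition 2

Let $\beta$ be the price under the truth and $\beta'$ the price under a misreport. Conditional on the price, the subject is outside $H$ with probability at least $1-\eta_K$. Outside $H$, the truth gives her $v_i(\beta)$. A misreport gives her an affordable bundle, worth at most $v_i(\beta')$. Her expected gain is therefore at most
$$\mathbb E[v_i(\beta')-v_i(\beta)]+2\eta_KR_i\le\delta_KR_i,$$
by Lemmas 1(a) and 2(c). ∎

#### Proof of Proposition 3

Fix a profile, a subject $i$ and a misreport. Run both profiles with the same draws.

**Step 1.** *If the two reports have the same signal on all truthfully certified chains of length less than $r$, the two profiles certify the same chains of length at most $r$.*

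Use induction on length. A chain can be certified only if its prefix without the last element is certified. Given this, certification depends only on the frontiers in the signals on that prefix.

**Step 2.** *If the signals agree on all certified chains of length at most $r$, the misreport gains nothing at level $r$, for any draw.*

By Step 1, certification and groups are the same under both reports. If $i$ is tested or called, she gets the same bundle, by Lemmas 5(d) and 6. If she is a serial dictator, her report does not affect what is left for her.

**Step 3.** *If the signals agree on all certified chains, the misreport gains nothing in the market branch, for any draw.*

By Step 1 and Lemma 5(d), the reset function is the same under both reports. So either both run serial dictatorship, or both post the same price. In the second case, that price is ordered by a certified chain. By Lemmas 3 and 5(d), rationing gives the same allocation and the same released set.

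If $i$ is unreleased, Lemmas 4 and 5(c) show that her final bundle lies on $U$ and keeps its reported value. The reports are affinely equivalent on $U$, so her true WTP is the same under both. If she is released, the set over which she maximizes does not depend on her report, so the truth is optimal.

**Step 4.** *Any misreport gains at most $2\delta_*$ in expectation in the market branch.*

Suppose $Q_0$ is representative for both profiles. By Lemmas 2(b) and 7, the reset has no effect. If $i\notin Q_0$, the proof of Proposition 2 bounds the gain by $\delta_*$. If $i\in Q_0$, her report enters only her own maximization over leftovers, so she gains nothing. The remaining event has probability $e^{-\Omega(q)}\le\delta_*$ for large $n$.

**Step 5.** *Suppose the shortest certified chain on which the signals differ has length $r$. Then the misreport loses at least $3\rho$ in expectation at level $r$.*

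Certification and groups at level $r$ are again the same under both reports. An uncertified chain gives no gain. Consider the certified ones.

If $i\in Q$, she never gains in expectation, and she loses at least $\sigma$ on the distinguishing chain. That chain is drawn with probability at least $1/m!$, and she is tested with probability $q/n$.

If $i\notin Q$, she can gain only by being the last subject called from her group $G_j$. The number called does not depend on the order within $G_j$. So this has probability at most $1/|G_j\setminus Q|\le1/(\kappa n)$.

For large $n$, the net loss is thus at least
$$\frac{q\sigma}{n\,m!}-\frac1{\kappa n}\ge3\rho.$$

**Step 6.** If the signals agree on all certified chains, Steps 2 and 3 show that the misreport gains nothing for any draw. Otherwise take $r$ as in Step 5. Lower levels give no gain, by Step 2. Higher levels have total probability at most $2\rho^{r+2}$. The overall expected loss is therefore at least
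$$3\rho\cdot\rho^{r+1}-2\rho^{r+2}-2\delta_*\ge\rho^{m+2}-2\delta_*=2\delta_*>0.\qquad∎$$

#### Proof of Corollary 1

I first shorten the lottery by the sampling argument of Newman (1991). Fix capacities and draw $L=n^3$ independent outcomes of T-EXAM's lottery. There are $e^{O(n)}$ combinations of a profile, a subject and a misreport. By Hoeffding's inequality and a union bound, some list of $L$ outcomes has the following property. Under a uniform draw from the list, every expected gain and every probability in the definition of competitiveness changes by at most $\delta_*$.

By Step 6 above, each misreport either never gains or loses at least $2\delta_*$ in expectation. So the shortened lottery is still strategy-proof, always efficient and $O(\rho)$-competitive.

Now give each of the first $\lceil\sqrt n\rceil$ subjects the bundle concentrated on her reported favorite arm. The remaining capacities exceed $\kappa n/2$ and depend only on the multiset of these subjects' types. Fix a list as above for the remaining subjects and capacities.

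Following Elias (1972), enumerate the $M$ distinct orderings of the multiset, and let $J$ be the rank of the observed ordering. If $J\le L\lfloor M/L\rfloor$, use the list element with index $J\bmod L$. Otherwise use serial dictatorship.

A Pareto improvement cannot change the bundle of a subject who holds her unique favorite. This gives (i). The first subjects cannot gain by lying. For any other subject, $J$ is uniform given the multiset and independent of the remaining types. She therefore faces a mixture of strategy-proof designs, which gives (ii).

If $F$ is not a point mass, then with probability tending to one, two types each occur $\Omega(\sqrt n)$ times among the first subjects. Then $M\ge2^{\Omega(\sqrt n)}$, and the fallback has probability at most $L/M\to0$. This gives (iii). ∎

#### Proof of Proposition 4

The idea is to build an economy with a whole interval of near-equilibria. A small set of nearly indifferent subjects decides which end of the interval occurs.

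**Step 1: The economy.** Put $\zeta=10^{-3}$ and $N=\lfloor(n-1)/2\rfloor$. Let
$$h=C_1(\eta+1/n),\qquad\nu=\lceil C_2hN\rceil/N,\qquad\tau=C_3\nu.$$
The constants $C_1,C_2,C_3$ are chosen large, in this order, and then $c$ is chosen small. Constants in $O(\cdot)$ do not depend on these four choices, except where stated. Note that $h,\nu,\tau\to0$.

For $r\in[1/4,1/2]$ and $g\in\{1,2\}$, define
$$Y_1(r)=1+\frac{r}{10(1-r)},\quad Y_2=2-Y_1,\quad\varphi_g(r)=\frac{Y_g(r)}{1+r},\quad V(r)=1+\frac1r.$$
Let $\gamma_1=1.9$ and $\gamma_2=2.1$. Each $\varphi_g$ has values in $[0.6,0.83]$ and a negative slope bounded away from zero. Direct calculation gives
$$V(r)\,[1-(1-r)\varphi_g(r)]=\gamma_g,\qquad rV(r)\varphi_g(r)=Y_g(r).\tag{1}$$

Choose capacities so that, up to $O(1)$, $k_g=N(1-\zeta\gamma_g)$ for $g=1,2$ and $k_3=2\zeta N$. There are three kinds of subjects.

- Each group $g$ has $N(1-\nu)$ *ordinary* subjects. Their WTP is $1$ for arm $g$, $-1$ for arm $3-g$, and $1-s$ for arm $3$. The values $s$ occupy all points of a grid on $[1/4,1/2]$ that contains both endpoints and has steps between $h/2$ and $h$. For $r\in[1/4,1/2)$, the number with $s>r$ is $N(\varphi_g(r)+O(h))$.
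- There are $M=2\nu N$ *swing* subjects. Each has WTP $1$ for a preferred arm $g\in\{1,2\}$, $1-\tau$ for arm $3-g$, and $3/4$ for arm $3$.
- The remaining one or two subjects have WTP $(1,1,3/4)$ for arms $1,2,3$. Fix one of them as the *probe*.

A subject's *loss* is $1-w_i\cdot x_i$. In *profile $g$*, all swing subjects prefer arm $g$. Steps 2–5 concern these two profiles.

Fix a representative for each grid point in each group. Swing subjects share the representative at $s=1/4$ of their preferred arm's group. Call a subject *normal* if there is no envy in either direction between her and her representative. The *good event* is that:

- there is no envy between adjacent representatives;
- there is no envy between the probe and the two representatives at $s=1/4$;
- at most $hN$ ordinary or swing subjects fail to be normal.

A union bound and Markov's inequality show that this event has probability $1-O(1/C_1)$. Fix an outcome in it.

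**Step 2: Structure of the allocation.** An efficient point of a polytope maximizes a positively weighted sum of the linear objectives. By duality, there are $\lambda_i>0$ and prices $\beta$ such that each $x_i$ maximizes $(\lambda_iw_i-\beta)\cdot x$, and positively priced treatments are full.

Ordinary subjects in group $g$ hold only arms $0,g,3$. Someone holds the control, so $\beta_3>0$. Group $g$ has more than $k_g$ members, so $\beta_g>0$. Hence all treatments are full, and total use of the control is $2\zeta N+O(1)$.

Let $\ell_g(s)$ be the loss of a representative, which equals $x_0+sx_3$ at her bundle $x$. For adjacent $s<s'$, absence of envy gives
$$\ell_g(s)\le\ell_g(s')\le(s'/s)\,\ell_g(s).$$
So these losses are within a factor of two of each other. They are positive, because the normal ordinary subjects of group $g$ outnumber $k_g$. They are at most $10\zeta$, because total use of arms $0$ and $3$ is $4\zeta N+O(1)$. Thus each normal ordinary subject holds some of arm $g$.

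Put $r_g=1-\beta_3/\beta_g$. The first-order conditions show that such a subject holds the control only if $s\ge r_g$, and holds arm $3$ only if $s\le r_g$. Let $\hat r_g$ be the point of $[1/4,1/2]$ nearest to $r_g$, and let $v_g=4\ell_g(1/4)$.

Absence of envy makes $\ell_g(s)/s$ constant below $r_g$ and $\ell_g(s)$ constant above it. Hence $\ell_g(s)=v_g\min\{s,\hat r_g\}+O(h)$. Up to $O(h)$, a normal ordinary subject therefore holds $\psi\hat r_gv_g$ of the control and $(1-\psi)v_g$ of arm $3$, for some $\psi\in[0,1]$. Here $\psi=1$ if $s>r_g$ and $\psi=0$ if $s<r_g$.

Let $N\psi_g$ be the sum of these $\psi$ in group $g$. Since arm $g$ is full and use of the control is known,
$$v_g[1-(1-\hat r_g)\psi_g]=\zeta\gamma_g+\Delta_g+O(h),\qquad\sum_g\psi_g\hat r_gv_g=2\zeta+\Delta_0+O(h),\tag{2}$$
where $\Delta_0,\Delta_1,\Delta_2=O(\nu)$ account for the swing subjects.

If $r_g<1/2$, then $\psi_g\ge\varphi_g(\hat r_g)-O(h)$. So (1) and (2) give
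$$v_g\ge V(\hat r_g)\Big(\zeta+\frac{\Delta_g}{\gamma_g}\Big)-O(h),\qquad\psi_g\hat r_gv_g\ge Y_g(\hat r_g)\Big(\zeta+\frac{\Delta_g}{\gamma_g}\Big)-O(h).\tag{3}$$
If $r_g>1/4$, the reverse inequalities hold with $+O(h)$.

Finally, suppose $r_g<r_{g'}$. Then $\beta_g<\beta_{g'}$, so the probe holds none of arm $g'$. The representative at $s=1/4$ in group $g$ does not envy the probe, and the probe does not envy the one in group $g'$. Hence
$$r_g<r_{g'}\ \Longrightarrow\ v_g\le v_{g'}.\tag{4}$$

**Step 3: Both $r_g$ lie in $[1/4,1/2]$.** If $r_2$ did not, group 2 would use $(2.1\zeta-O(\nu))N$ units of just one of arms $0$ and $3$. That exceeds the total use of either arm.

If $r_1>1/2$, then $\psi_1=0$ and $v_1=1.9\zeta+O(\nu)$. But $v_2\ge2.1\zeta-O(\nu)$, contradicting (4).

If $r_1<1/4$, then $\psi_1=1-O(\nu)$ and $v_1=7.6\zeta+O(\nu)$. Up to $O(\nu N)$, group 2 then holds $0.1\zeta N$ of the control and $2\zeta N$ of arm $3$. So $v_2\le2.4\zeta+O(\nu)$, again contradicting (4).

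**Step 4: Swing subjects avoid their less preferred arm.** By (3) and (4), $r_g<r_{g'}$ implies
$$V(r_g)(\zeta+\Delta_g/\gamma_g)\le V(r_{g'})(\zeta+\Delta_{g'}/\gamma_{g'})+O(h).\tag{5}$$
Since $V'\le-4$, this gives $|r_1-r_2|=O(\nu)$, and so $\beta_1/\beta_2=1+O(\nu)$.

A swing subject who prefers $g$ but holds $g'=3-g$ must have $\lambda_i\ge\beta_{g'}$ and $\beta_g-\beta_{g'}\ge\lambda_i\tau$. Then $\beta_g/\beta_{g'}\ge1+\tau$, which is impossible for large $C_3$.

So normal swing subjects can be counted as members of their preferred group with $s=1/4$. Group $g$ then has size $N(1+\nu_g)$, where $\nu_g=\nu$ for the preferred arm and $\nu_g=-\nu$ for the other. With $\psi_g$ redefined to include them, (2)–(5) hold with
$$\Delta_0=0,\qquad\Delta_g=\nu_g(1-v_g).$$
The bracket in (2) is at least $1/4-O(\nu)$, so $v_g\le0.01$.

**Step 5: The two profiles lead to opposite ends.** In profile 1, $\Delta_1\ge0.99\nu$ and $-\nu\le\Delta_2<0$. For large $C_2$, (5) rules out $r_1<r_2$. So $r_1\ge r_2$, and $Y_1(r_1)+Y_2(r_2)\ge2$.

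If $r_1<1/2$, then (3) applies to both groups. Since $Y_1\ge1\ge Y_2$,
$$\sum_g\psi_gr_gv_g\ge2\zeta+\Big(\frac{0.99}{1.9}-\frac1{2.1}\Big)\nu-O(h).$$
The coefficient of $\nu$ exceeds $0.04$, so this contradicts (2) for large $C_2$. Hence $r_1=1/2$, and the reverse of (3) gives $v_1\le3\zeta+O(\nu)$.

In profile 2 the signs are reversed, and (5) gives $r_1\le r_2$. If $r_1>1/4$, the reverse of (3) bounds the same sum above by $2\zeta-0.04\nu+O(h)$, again contradicting (2). Hence $r_1=1/4$ and $r_2=1/4+O(\nu)$. Then (3) gives $v_2\ge5\zeta-O(\nu)$.

On the good event, a normal swing subject in profile $g$ has loss $v_g/4$. So for large $C_1$ and $n$, her expected loss in profile 2 exceeds that in profile 1 by at least $\zeta/4$.

**Step 6: Someone gains.** Switch the swing subjects from arm 1 to arm 2, one at a time. Let $L_j$ be the probe's expected loss after $j$ switches. By the envy bound, each swing subject's expected loss at that profile is within $\tau+2\eta$ of $L_j$.

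The subject who makes switch $j+1$ could instead report her old preference, which differs from the new one by at most $\tau$ on each arm. So $L_{j+1}-L_j\le\delta+3\tau+4\eta$. Summing,
$$\zeta/4\le M\delta+(M+1)(3\tau+4\eta).$$
With constants now depending on $C_1,C_2,C_3$, we have $M=O(1+\eta n)$, and the last term is $O(n(\eta+1/n)^2)=O(c^2)$. For small $c$, it follows that $\delta\ge\zeta/(8M)\ge c/(1+\eta n)$. ∎

#### Proof of Proposition 5

I use the following theorem of Gandhi et al. (2006). Values in $[0,1]$ on the edges of a bipartite graph can be randomly rounded to $\{0,1\}$ with three properties. Expectations are preserved. Each vertex total is rounded to its floor or ceiling. Two edges at a common vertex are both rounded to one with probability at most the product of their values.

Let $\xi=\epsilon/n$ and $p'_{it}=(p_{it}-\xi c_t/n)/(1-\xi)$. This matrix is nonnegative, has unit row sums, and respects the capacities. With probability $\xi$ run the RCT, and otherwise round $p'$. The resulting assignment $D$ has marginals $p$ and never exceeds a capacity.

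(i) Every assignment possible under the RCT has positive probability. If $\hat\theta$ is unbiased under the RCT, multiply it by $\Pr_{\rm RCT}(D)/\Pr(D\mid p)$, taking the product to be zero off the RCT's support. The result is unbiased given $p$, and hence unconditionally.

(ii) Let $\hat\mu_t=n^{-1}\sum_iD_{it}Y_i(t)/p_{it}$, which is unbiased for the mean outcome in arm $t$. For $i\ne j$,
$$\mathbb E[D_{it}D_{jt}\mid p]\le\xi+\frac{p_{it}p_{jt}}{1-\xi}.$$
Therefore
$$\operatorname{Var}(\hat\mu_t\mid p)\le\frac1{n\epsilon}+\frac{\xi}{\epsilon^2}+\frac{\xi}{1-\xi}\le\frac3{n\epsilon}.$$
So $\hat\mu_t-\hat\mu_0$ has conditional variance at most $12/(n\epsilon)$. Its conditional mean does not depend on $p$, so the same bound holds unconditionally. ∎
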